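# Tight Bounds on List Scheduling from Relaxations of a Parallel Machine Scheduling Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study list scheduling for minimizing the unweighted average completion time of jobs with release dates on $m$ identical machines. For every $m$, we determine its exact worst-case ratio when the list is the completion order in each of three standard relaxations. The ratio is $2$ for an optimal preemptive schedule and $3$ for the linear program in completion-time variables; Phillips, Schulz, Shmoys, Stein and Wein had proved upper bounds of $\frac73$ and $3.75$. For the fast one-machine relaxation of Chekuri, Motwani, Natarajan and Stein, whose bound was $3-\frac1m$, the ratio is
$$c_m=\frac{1}{1-\left(\frac{m}{m+1}\right)^m}.$$
This equals $\frac95$ for two machines and decreases to $\frac{e}{e-1}\approx1.582$. The last result also gives a deterministic $c_m$-competitive on-line algorithm.

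## 1 Introduction

A common way to obtain a schedule of small average completion time is to solve a relaxation, sort the jobs by their completion times in the relaxation, and list schedule in that order. In this paper we determine exactly how much this method can lose on identical parallel machines.

We are given $m$ identical machines and jobs $1,\dots,n$. Job $j$ has a processing time $p_j>0$ and a release date $r_j\ge0$. We write $C_j^S$ for its completion time in a schedule $S$, and $C^S=\sum_j C_j^S$. The problem $P|r_j|\sum C_j$ asks for a nonpreemptive schedule that minimizes $C^S$, and we call the minimum $\mathrm{OPT}$. In a preemptive schedule, a job may be interrupted and resumed on any machine. The *worst-case ratio* of an algorithm is the supremum, over instances with $m$ machines, of its total completion time divided by $\mathrm{OPT}$.

Phillips, Stein and Wein [9] took the list from a preemptive schedule and showed that this increases the total completion time by a factor of at most $3-\frac1m$. Hall, Schulz, Shmoys and Wein [6] took it from a linear program and obtained $4-\frac1m$. Both analyses treat one job at a time. By treating the last $m$ jobs together, Phillips, Schulz, Shmoys, Stein and Wein [8] obtained $\frac73$ and $3.75$, and they suggested looking for stronger cumulative arguments. Chekuri, Motwani, Natarajan and Stein [2] took the list from an optimal preemptive schedule on one machine of speed $m$. They proved a bound of $3-\frac1m$, which also holds on-line.

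We replace each of these bounds by the best possible one. For every $m\ge1$ we prove the following.

- List scheduling in the completion order of any preemptive schedule $P$ costs at most $2C^P$. The worst-case ratio is exactly $2$ when $P$ is optimal.
- List scheduling in the order of an optimal solution to the linear program of [6, 8] costs at most $3$ times the value of that solution. The worst-case ratio is exactly $3$.
- List scheduling in the order of the fast one-machine relaxation costs at most $c_m$ times the preemptive $m$-machine optimum. The worst-case ratio is exactly $c_m$.

The lower bounds hold even when jobs may be inserted into earlier idle periods, as in [8], and however ties are broken. The first values of $c_m$ are $2,\frac95,\frac{64}{37},\frac{625}{369}$. Thus, for $m\ge2$, the fast one-machine relaxation gives a better list in the worst case than an optimal preemptive schedule, although it is the weaker relaxation.

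The off-line problem has an approximation scheme [1], so these are not the best off-line guarantees. The third result does, however, improve the best published bounds that we know of for two other questions.

The first is nonpreemptive on-line scheduling, where a job and its processing time become known at its release date. Liu and Lu [7] gave a deterministic $2$-competitive algorithm. Sitters [12] gave a deterministic algorithm with ratio $(1+1/\sqrt m)^2\frac{3e-2}{2e-2}$, which tends to about $1.791$. Correa and Wagner [4] gave randomized ratios that are below $2$ but tend to $2$. The last two results also allow job weights, which ours do not. Our deterministic ratio $c_m$ improves both deterministic bounds for every $m\ge2$. We do not claim that it is optimal among all on-line algorithms; the general deterministic lower bound of Vestjens [14] is $1.309$.

The second is the ratio of the nonpreemptive optimum to the preemptive optimum. Schulz and Skutella [11] lowered the bound of $\frac73$ to $2$, and we obtain $c_m$. Our examples concern list scheduling, so they do not determine this ratio or the gap of the linear program.

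Section 2 describes the algorithms and proves a cumulative bound that holds for any list. Section 3 treats the three relaxations in turn.

## 2 The Algorithms LIST and HOLD

Throughout, the jobs are numbered in list order. Figure 1 gives the algorithm LIST of [8] and a variant, HOLD, which holds each job back until a prescribed time. The *load* of a machine is the completion time of its last job, or $0$ if it has none.

> **Algorithm LIST** (produces a schedule $N$).
> For $j=1,\dots,n$, find the earliest $t\ge r_j$ such that some machine is free throughout $[t,t+p_j)$, and run $j$ there.
>
> **Algorithm HOLD** (given times $a_1\le\dots\le a_n$ with $a_j\ge r_j$, produces a schedule $H$).
> For $j=1,\dots,n$, append $j$ to a machine of least load. If that load is $\mu_{j-1}$, start $j$ at $S_j=\max\{a_j,\mu_{j-1}\}$.

*Figure 1: The two algorithms. Ties are broken arbitrarily.*

Thus $\mu_j$ is the least load after HOLD has placed $j$ jobs, and it is nondecreasing in $j$. At that stage, every job that is not last on its machine completes by time $\mu_j$, and every job that is last completes no earlier than $\mu_j$.

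Call job $j$ *prompt* if $S_j=a_j$, and *delayed* otherwise. The first job on each machine is prompt. At any stage, the *final block* of a nonempty machine consists of its last prompt job and all jobs after it. A final block is processed without idle time.

**Lemma 2.1** *For every job $j$, $C_j^N\le C_j^H$.*

*Proof.* At most $m-1$ of the jobs $1,\dots,j-1$ complete after $S_j$ in $H$. By induction, the same is true in $N$. So when LIST considers $j$, some machine is free from time $S_j\ge r_j$ onward. ∎

Let $W_j=p_1+\dots+p_j$, with $W_j=0$ for $j\le0$. Let $B_j=\{i\ge1: j-m<i\le j\}$. The sets $B_n,B_{n-m},B_{n-2m},\dots$ partition the jobs. The next lemma takes the idea in [8] of summing over the last job on each machine and applies it recursively.

**Lemma 2.2** $\displaystyle C^H\le\sum_{j=1}^n a_j+\sum_{k\ge0}W_{n-km}$.

*Proof.* Let $T_j=\sum_{i\le j}C_i^H$, with $T_j=0$ for $j\le0$. It suffices to show that
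$$T_j\le T_{j-m}+W_j+\sum_{i\in B_j}a_i .$$
The first $m$ jobs go to different machines and are prompt, so equality holds for $j\le m$.

For $j>m$, consider the schedule of jobs $1,\dots,j$. The jobs that are not last on a machine have the $j-m$ smallest completion times in this schedule. They therefore contribute at most $T_{j-m}$.

The other jobs contribute the sum of the loads. Each load is the work in a final block plus the time $a_i$ of the first job of that block. The blocks are disjoint, so their total work is at most $W_j$. Their first jobs are distinct, so the corresponding times sum to at most $\sum_{i\in B_j}a_i$. ∎

All three of our examples end with many very short jobs. This device is familiar from one-machine lower bounds such as [13].

**Lemma 2.3** *Add to a fixed instance $\nu$ final jobs, each with release date $r$ and processing time $\varepsilon/\nu$. Suppose that they come last in the list, and that LIST keeps all machines busy with the other jobs throughout $[r,s)$. Then $\liminf_{\nu\to\infty}C^N/\mathrm{OPT}\ge s/(r+\varepsilon)$.*

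*Proof.* We have $C^N\ge\nu s$. Running the final jobs on one machine during $[r,r+\varepsilon)$, and all other jobs afterwards, costs at most $\nu(r+\varepsilon)+O(1)$. ∎

## 3 Applications

### 3.1 Lists from Preemptive Schedules

Let $P$ be a preemptive schedule, and let $L_P$ list the jobs by nondecreasing $C_j^P$. The following is Lemma 3.2 of [8], applied to each prefix of the list.

**Lemma 3.1** *For every $j$, $W_j\le\sum_{i\in B_j}C_i^P$.*

*Proof.* The number of jobs among $1,\dots,j$ that run at time $t$ is at most
$$\min\{m,\ |\{i\le j:C_i^P>t\}|\}=|\{i\in B_j:C_i^P>t\}|.$$
Integrate over $t$. ∎

**Theorem 3.2** *For every preemptive schedule $P$, LIST applied to $L_P$ satisfies $C^N\le2C^P$. For every $m$, its worst-case ratio is exactly $2$ when $P$ is an optimal preemptive schedule.*

*Proof.* Take $a_j=C_j^P$. Lemmas 2.1, 2.2 and 3.1 give
$$C^N\le C^H\le2C^P. \tag{1}$$

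For the lower bound, let $\varepsilon>0$ be small and put $\tau=1-2\varepsilon$. The instance has

- $m$ long jobs of length $1$, released at $0$;
- $m$ short jobs of length $\varepsilon$, released at $\tau$;
- $\nu$ final jobs of length $\varepsilon/\nu$, released at $1+3m\varepsilon$.

First consider a preemptive schedule of the long and short jobs alone. At time $\tau$, each long job has at least $2\varepsilon$ work left, and each short job has $\varepsilon$. Apply Lemma 3.1 to the part of the schedule after $\tau$, with $j=m$ and with $j=2m$. The values $C_i-\tau$ sum to at least $m\varepsilon$ over the first $m$ jobs to complete, and to at least $3m\varepsilon$ over the last $m$.

Both bounds are attained by running the long jobs from time $0$ and interrupting them for the short jobs. So both are attained in every optimal schedule of these $2m$ jobs. In such a schedule the short jobs complete first, and all jobs complete by $\tau+3m\varepsilon$, before the final jobs are released.

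Consequently, an optimal preemptive schedule of the whole instance is optimal on these $2m$ jobs. Its list has the short jobs, then the long jobs, then the final jobs.

LIST starts one short job on each machine at time $\tau$. No long job fits before that time, so the long jobs occupy all machines during $[1-\varepsilon,2-\varepsilon)$. Apply Lemma 2.3 and let $\varepsilon\to0$. ∎

### 3.2 Lists from a Linear Programming Relaxation

The linear program LPC of [6, 8] minimizes $\sum_jC_j$ subject to $C_j\ge r_j+p_j$ for every job $j$ and
$$\sum_{j\in A}p_jC_j\ \ge\ \frac1{2m}\Big(\sum_{j\in A}p_j\Big)^2+\frac1{2m}\sum_{j\in A}p_j^2\qquad\text{for every set } A \text{ of jobs}. \tag{2}$$
It is a relaxation of the nonpreemptive problem. Let $\overline C$ be an optimal solution, and let $L_{LP}$ list the jobs by nondecreasing $\overline C_j$. We show that Lemma 3.1 survives with the loss of a factor of $2$.

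**Lemma 3.3** *For every $j$, $W_j\le2\sum_{i\in B_j}\overline C_i$.*

*Proof.* For $j\le m$ this follows from $\overline C_i\ge p_i$. For $j>m$, it suffices to find $m$ jobs among $1,\dots,j$ whose values $\overline C_i$ sum to at least $W_j/2$.

Let $\pi_1\ge\dots\ge\pi_j$ be the processing times of these $j$ jobs. Let $g\in\{0,\dots,m-1\}$ be least such that
$$\pi_{g+1}\le z:=\frac{\pi_{g+1}+\dots+\pi_j}{m-g}.$$
The value $g=m-1$ satisfies this condition. If $g\ge1$, minimality gives $(m-g+1)\pi_g>\pi_g+(m-g)z$, so $\pi_g>z$. Hence the $g$ longest jobs have total length $V\ge gz$, and their values $\overline C_i$ sum to at least $V\ge(V+gz)/2$.

Let $A$ consist of the other $j-g$ jobs. The numbers $p_i/z$ for $i\in A$ lie in $[0,1]$ and sum to $m-g$. So, by (2), the $m-g$ largest values $\overline C_i$ in $A$ sum to at least
$$\sum_{i\in A}\frac{p_i}{z}\,\overline C_i\ \ge\ \frac{(m-g)^2z}{2m}\ \ge\ \frac{(m-2g)z}{2}.$$
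The two groups together give $(V+(m-g)z)/2=W_j/2$. ∎

**Theorem 3.4** *LIST applied to $L_{LP}$ satisfies $C^N\le3\sum_j\overline C_j$. For every $m$, its worst-case ratio is exactly $3$.*

*Proof.* The upper bound follows from Lemmas 2.1, 2.2 and 3.3 with $a_j=\overline C_j$.

For the lower bound, fix an integer $k\ge2$. Release $m(2k-1)$ jobs of length $1/k$ at time $1$, and $\nu$ final jobs of length $1/(k\nu)$ at time $1+1/k$. The total work is at most $2m$ and every release date is at least $1$, so $\overline C_j=r_j+p_j$ satisfies (2). It is therefore the unique optimal solution, and the final jobs come last in the list.

LIST fills all machines during $[1,3-1/k)$ with the other jobs. By Lemma 2.3, the ratio is at least $(3-1/k)/(1+2/k)$, which tends to $3$. ∎

### 3.3 Lists from a One-Machine Relaxation

Following [2], consider one *fast machine* that performs $m$ units of work per unit of time. Schedule the jobs on it preemptively by the rule SRPT, which always runs a released, unfinished job with the least remaining work. This rule minimizes total completion time among all preemptive schedules on that machine [10].

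Let $f_1<\dots<f_n$ be the resulting completion times, and let $L_F$ be the corresponding list. Note that $W_j\le mf_j$. In this subsection HOLD is run with $a_j=f_j$, and we write
$$c=c_m,\qquad d=c-1=\frac1{(1+1/m)^m-1},\qquad Q(x)=\frac{x(x+1)}{2m},\qquad x^+=\max\{x,0\}.$$

We first show that every job *starts* by time $cf_j$. We must then pay for the processing times. Part of the payment comes from the difference between $\sum_jf_j$ and the optimum, and the rest from jobs that start before $cf_j$.

Sitters [12] uses a fast machine in a similar way, with a start-time bound involving $e/(e-1)$, to analyze a different algorithm. The cumulative bound of Lemma 3.9 is what lets us pay for the processing times without any further loss.

**Lemma 3.5** *For all $i\le j$ there is a job $b\in\{i,\dots,j\}$ such that $\sum_{l=i}^jp_l-p_b\le m(f_j-f_i)$.*

*Proof.* Let $b_1,\dots,b_s$ be the jobs in $\{i,\dots,j\}$ that the fast machine starts before time $f_i$, in the order in which it first starts them. Job $i$ is one of them.

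When $b_{v+1}$ is first started, $b_v$ is released and unfinished, so $b_v$ has at least $p_{b_{v+1}}$ work left. From then until $b_{v+1}$ completes, $b_{v+1}$ has strictly less work left than $b_v$, so $b_v$ does not run. Since $b_{v+1}$ completes no earlier than $f_i$, job $b_v$ still has at least $p_{b_{v+1}}$ work left at time $f_i$.

Hence the jobs $i,\dots,j$ have at least $\sum_{l=i}^jp_l-p_{b_1}$ work left at time $f_i$. All of it is done by time $f_j$. ∎

**Lemma 3.6** *For every $j$, $\mu_j\le cf_j$ and $S_j\le cf_j$.*

*Proof.* The second claim follows from the first, because $S_j\le\max\{f_j,\mu_j\}$. For the first, we may assume that $\delta=\mu_j-f_j>0$. Then every machine is nonempty after $j$ jobs have been placed.

Number the final blocks so that their first jobs are $i_1<\dots<i_m$, and put $y_l=\mu_j-f_{i_l}$. Then $y_1\ge\dots\ge y_m>0$, and block $l$ contains at least $y_l$ work.

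The blocks $l,\dots,m$ contain only jobs from $\{i_l,\dots,j\}$. The exceptional job of Lemma 3.5 for this set lies in at most one of these blocks. The remaining blocks contain at least $\sum_{v>l}y_v$ work, so
$$\sum_{v>l}y_v\le m(f_j-f_{i_l})=m(y_l-\delta).$$
With $y_0=\mu_j$, we also have $\sum_{v>0}y_v\le W_j\le mf_j=m(y_0-\delta)$. Thus
$$y_l\ge\delta+\frac1m\sum_{v>l}y_v\qquad(l=0,\dots,m).$$
Downward induction gives $y_l\ge\delta(1+1/m)^{m-l}$. For $l=0$ this reads $\mu_j\ge(\mu_j-f_j)(1+1/m)^m$, which is equivalent to $\mu_j\le cf_j$. ∎

The next lemma is a form of the inequality of Eastman, Even and Isaacs [5], which compares one machine with $m$ machines when there are no release dates. Versions with release dates are known for mean busy times [3]. We need one for completion times that also records how many machines are busy.

**Lemma 3.7** *Let $P$ be a preemptive schedule on $m$ machines that runs $k(t)$ jobs at time $t$. Then*
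$$\sum_jf_j\le C^P-W_n+\int_0^\infty Q(k(t))\,dt.$$

*Proof.* For this proof only, number the jobs by nondecreasing $C_j^P$. On the fast machine, always run the available job of least index, and let $g_j$ be the completion time of $j$. By the optimality of SRPT, $\sum_jf_j\le\sum_jg_j$.

Let $k_j(t)$ count the jobs among $1,\dots,j$ that $P$ runs at time $t$. Let $s\ge0$ be least such that the fast machine works on these jobs throughout $[s,g_j)$. Then $s\le r_j$, and by minimality every job that it runs in this interval is released at or after $s$.

The schedule $P$ processes all of those jobs within $[s,C_j^P]$. Hence $m(g_j-s)\le\int_s^{C_j^P}k_j(t)\,dt$, and
$$m(C_j^P-g_j)\ \ge\ \int_s^{C_j^P}(m-k_j(t))\,dt\ \ge\ \int_{\{t:\,P\text{ runs }j\}}(m-k_j(t))\,dt.$$
As $j$ ranges over the jobs running at time $t$, $k_j(t)$ takes the values $1,\dots,k(t)$. Summing over $j$ and dividing by $m$ gives
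$$C^P-\sum_jg_j\ge\int_0^\infty\big(k(t)-Q(k(t))\big)\,dt.$$
Finally, $\int_0^\infty k(t)\,dt=W_n$. ∎

Before proving the cumulative bound, we record the numerical facts that it requires. Define
$$h=\frac{2md}{c}-1,\qquad \Delta=\max_{0\le u\le m}\frac{(m-u)(Q(u)-1)^+}{m}.$$

**Lemma 3.8** *Let $m\ge2$. Then $h>0$, and for $0\le x\le m$,*
$$Q(x)\le dx\qquad\text{and}\qquad dQ(x)-\Delta\ge\frac c2(x-h).$$

*Proof.* Put $\eta=d-\frac{m+1}{2m}$. We will see that $\eta>0$. This gives $Q(x)\le dx$. It also gives $d/c>1/3$, and hence $h>0$. For the last inequality we use the identity
$$dQ(x)-\frac c2(x-h)=m\eta+\frac{(m-x)\,(m-d(x+1))}{2m}. \tag{3}$$

Let $m=2$. Then $d=4/5$ and $m\eta=1/10$. The last term of (3) is $(2-x)(3-2x)/10\ge-1/80$. On $[0,2]$ we have $Q(u)-1\le(u-\frac32)^+$, so $\Delta\le1/32<1/10-1/80$.

Now let $m\ge3$. Since $d$ decreases with $m$, we have $d\le27/37<m/(m+1)$. The last term of (3) is therefore nonnegative, and it remains to show that $\eta>0$ and $\Delta\le m\eta$. With $v=1/(m+1)$,
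$$m\ln\Big(1+\frac1m\Big)=1-\sum_{i\ge1}\frac{v^i}{i(i+1)}\le1-\sum_{i\ge1}\frac{v^i}{i2^i}=1+\ln\Big(1-\frac v2\Big).$$
It follows that
$$d\ \ge\ \frac1{e-1-ev/2}\ \ge\ \frac1{e-1}+\frac{ev}{2(e-1)^2}\ \ge\ 0.581+\frac{0.46}{m+1}.$$
Since $m+1\le4m/3$, we obtain $\eta\ge0.081-0.155/m>0$.

Substitute $u=ms$ and $w=1/m$ in the definition of $\Delta$. It then suffices to prove that
$$\tfrac12(1-s)\big(s^2-(2-s)w\big)\le0.081-0.155\,w\qquad\big(0\le s\le1,\ 0\le w\le\tfrac13\big).$$
Both sides are affine in $w$, so we check the endpoints. At $w=0$ the left side is at most $2/27<0.081$. At $w=\frac13$ it equals $\frac12(1+s)(1-s)(s-\frac23)\le\frac1{36}$, and the right side exceeds $0.029$. ∎

Define the *slack* of job $j$ as $\sigma_j=cf_j-S_j$. By Lemma 3.6 it is nonnegative. A single job may have almost no slack, but the total slack cannot be small.

**Lemma 3.9** *Let $m\ge2$ and $z>0$. Suppose that $\lambda_1,\dots,\lambda_n\in[0,1]$ satisfy $z\lambda_j\le p_j$ for all $j$, and that $K=\sum_j\lambda_j\le m$. Then*
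$$\sum_j\sigma_j\ge z\,(dQ(K)-\Delta).$$

*Proof.* Rescale time so that $z=1$. Put $x_j=\lambda_1+\dots+\lambda_j$, so that $x_j\le W_j\le mf_j$. Let $I_j$ be the sum of $f_i$ over the prompt jobs $i\le j$. A prompt job $i$ adds at most $f_i+p_i$ to the sum of the loads, and a delayed job adds $p_i$. Hence
$$m\mu_j\le W_j+I_j. \tag{4}$$

For $I\ge0$, let $u(I)$ be the nonnegative solution of $Q(u)=I$. For $0\le x\le m$, define $R(x,I)=0$ if $x\le u(I)$, and otherwise
$$R(x,I)=\frac1m\int_{u(I)}^{x}\Big(d\cdot\big(t+\tfrac12\big)-(I-1)^+\Big)\,\mathrm dt. \tag{5}$$
The integrand is positive, because $I\le Q(t)\le d\cdot t$ on the range of integration. Substituting $Q(t)=I+s$ gives, in both cases,
$$R(x,I)=\int_0^{(Q(x)-I)^+}\left(d-\frac{(I-1)^+}{\sqrt{2m(I+s)+1/4}}\right)^{\!+}\mathrm ds. \tag{6}$$
For fixed $s\ge0$, the integrand in (6) is nonincreasing in $I$.

We prove by induction on $j$ that
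$$\sum_{i\le j}\sigma_i\ \ge\ dI_j+R(x_j,I_j). \tag{7}$$
For $j=0$ both sides vanish.

*Suppose that $j$ is prompt.* Then $\sigma_j=df_j=d(I_j-I_{j-1})$, so it suffices to show that $R$ does not increase. Since $\lambda_j\le\min\{1,x_j\}$,
$$Q(x_j)-Q(x_{j-1})=\frac{\lambda_j(2x_j+1-\lambda_j)}{2m}\le\frac{x_j}{m}\le f_j=I_j-I_{j-1}.$$
Thus neither the upper limit nor the integrand in (6) increases.

*Suppose that $j$ is delayed.* Write $I=I_j=I_{j-1}$. We must show that $R$ increases by at most $\sigma_j$. If $u(I)\ge x_j$, then $R$ remains $0$, and $\sigma_j\ge0$ suffices.

Otherwise, put $x=\max\{u(I),x_{j-1}\}$ and $\lambda=x_j-x$. Then $0\le\lambda\le\lambda_j\le1$ and $I\le Q(x)\le dx$. By (5),
$$\begin{aligned}
m\big(R(x_j,I)-R(x_{j-1},I)\big)&=\lambda\Big(dx+\frac{d(\lambda+1)}2-(I-1)^+\Big)\\
&\le\lambda(dx-I)+\lambda(d+1)\\
&\le(dx-I)+\lambda(d+1)\\
&\le dx_j+\lambda_j-I .
\end{aligned}$$
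On the other hand, $S_j=\mu_{j-1}$, so (4) gives
$$m\sigma_j\ \ge\ cW_j-W_{j-1}-I\ =\ dW_j+p_j-I\ \ge\ dx_j+\lambda_j-I.$$
This proves (7).

Now take $j=n$ and $u=u(I_n)$. If $u\ge K$, the right side of (7) is at least $dQ(K)$. If $u<K$, then by (5) it equals
$$dQ(K)-\frac{(K-u)(Q(u)-1)^+}{m}\ \ge\ dQ(K)-\Delta.\qquad∎$$

We can now pay for the processing times.

**Lemma 3.10** *For every preemptive schedule $P$ on $m$ machines, $C^H\le c\,C^P$.*

*Proof.* For $m=1$ we have $c=2$, and the claim follows from (1) and the optimality of SRPT. Let $m\ge2$. We have
$$C^H=\sum_j(S_j+p_j)=c\sum_jf_j-\sum_j\sigma_j+W_n.$$
Apply Lemma 3.7, together with $W_n=\int_0^\infty k(t)\,\mathrm dt$ and the identity $cQ(k)-dk=\frac{c}{2m}k(k-h)$. This gives
$$C^H\le c\,C^P+\frac{c}{2m}\int_0^\infty k(t)\,(k(t)-h)\,\mathrm dt-\sum_j\sigma_j. \tag{8}$$

Let $E=\{t:k(t)>h\}$ and let $z$ be its measure, which is finite since $h>0$. Outside $E$ the integrand in (8) is nonpositive, so we are done if $z=0$.

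Otherwise, let $z\lambda_j$ be the amount of processing that job $j$ receives in $P$ during $E$. Then $\lambda_j\le1$ and $z\lambda_j\le p_j$. Moreover, $K=\sum_j\lambda_j$ is the average of $k(t)$ over $E$, so $K\le m$. Using $k(t)\le m$ and then Lemmas 3.8 and 3.9, the middle term of (8) is at most
$$\frac c2\int_E(k(t)-h)\,\mathrm dt=z\cdot\frac c2(K-h)\le z\,(dQ(K)-\Delta)\le\sum_j\sigma_j.\qquad∎$$

The matching example makes the recurrence in Lemma 3.6 nearly tight. The machines are taken, one after another, by jobs of geometrically decreasing length that all end at almost the same time.

**Lemma 3.11** *For every $m$, the worst-case ratio of LIST applied to $L_F$ is at least $c_m$.*

*Proof.* Let $q=m/(m+1)$ and $t_i=1-q^i$ for $i=0,\dots,m$. Then $m(t_i-t_{i-1})=q^i$ and $t_m=1/c_m$. Let $\varepsilon>0$ be sufficiently small, and put $s=1-(m+2)\varepsilon>t_m$. For $i=1,\dots,m$, *round $i$* consists of

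- one long job of length $q^i-(m-i+1)\varepsilon$, released at $t_{i-1}$;
- $m-i+1$ short jobs of length $\varepsilon$, released at $t_i-3\varepsilon$.

There are also $\nu$ final jobs of length $\varepsilon/\nu$, released at $t_m$.

Round $i$ has total work $q^i$, and the fast machine processes it during $[t_{i-1},t_i)$. When its short jobs are released, its long job has $3m\varepsilon-(m-i+1)\varepsilon>\varepsilon$ work left. So $L_F$ lists the rounds in order, each with its short jobs before its long job, and then the final jobs.

We claim that once LIST has placed $i$ rounds, $i$ machines are busy throughout $[t_i,s)$ and the others are free from $t_i$ onward. This is clear for $i=0$.

In round $i$, LIST starts one short job at time $t_i-3\varepsilon$ on each of the $m-i+1$ free machines. The long job does not fit before them, since even the fast machine could not finish it by then. It therefore starts at $t_i-2\varepsilon$ and ends at $1-(m-i+3)\varepsilon\ge s$. This proves the claim.

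After round $m$, all machines are busy throughout $[t_m,s)$. By Lemma 2.3, the ratio is at least $s/(t_m+\varepsilon)$, which tends to $c_m$ as $\varepsilon\to0$. ∎

Lemmas 2.1, 3.10 and 3.11 together give our main result.

**Theorem 3.12** *For every $m\ge1$, LIST applied to $L_F$ has worst-case ratio exactly*
$$c_m=\Big(1-\Big(\frac m{m+1}\Big)^m\Big)^{-1}$$
*for $P|r_j|\sum C_j$. Its total completion time is at most $c_m$ times that of an optimal preemptive schedule. In particular, the nonpreemptive optimum is at most $c_m$ times the preemptive optimum.*

HOLD with $a_j=f_j$ can be run on-line, as in [2]. Simulate SRPT on the fast machine, append each job to a queue when it completes in the simulation, and start the job at the head of the queue whenever a machine is free. With priority queues this takes $O(n\log n)$ time. Lemma 3.10 bounds the ratio of this algorithm from above, and Lemmas 2.1 and 3.11 bound it from below.

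**Corollary 3.13** *If processing times are known at release, HOLD with $a_j=f_j$ is a deterministic on-line algorithm for $P|r_j|\sum C_j$ with competitive ratio exactly $c_m$. This ratio is at most $\frac95$ for all $m\ge2$ and tends to $\frac e{e-1}$.*
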